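# Sum Pooling Costs a Sumset: Embedding Sizes of Neural Processes for Band-Limited Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convolutional Conditional Neural Process (ConvCNP) represents scalar data sets of any size with two channels, but each channel is a function on a continuum. We determine how far this embedding can be shrunk if it only has to predict well. We study a stationary Gaussian process on a torus with finite spectrum $\Lambda$, observed at uniform inputs with Gaussian noise. The encoder is any fixed sum of locally Lipschitz features of polynomial growth, the decoder is arbitrary, and the number of observations tends to infinity. Matching the Bayes squared error takes exactly $|\Lambda|+|\Lambda+\Lambda|$ numbers. For every smaller size above $|\Lambda|$, we find the least relative excess error up to a factor that depends only on the signal-to-noise ratio $s$ and tends to one as $s\to0$. The upper bound comes from a convolutional encoder whose density channel keeps the most likely sums of two frequencies. For flat bands on large domains of high dimension $d$, a small fixed excess error requires oversampling by $2^{d/2-o(d)}$, which is sharp for balls. With subexponential oversampling, the error is asymptotically at least $1+s$ times the Bayes error. In contrast, pooling twice matches the Bayes error with $2|\Lambda|+1$ numbers.

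## 1 Introduction

A Conditional Neural Process (CNP; Garnelo et al., 2018) predicts from a context set $Z=((x_i,y_i))_{i=1}^M$ by summing features of the observations and decoding the sum. This is the DeepSets construction (Zaheer et al., 2017), which can represent every continuous set function only if the dimension of the sum grows with $M$ (Wagstaff et al., 2019). Gordon et al. (2020) avoid this growth by summing in a function space. For scalar outputs at distinct inputs, their ConvCNP needs two channels for every $M$: a *data channel* $\sum_i y_i\psi(\cdot-x_i)$ and a *density channel* $\sum_i\psi(\cdot-x_i)$.

An implementation stores only finitely many values of these channels. It therefore forgets most of a large context set, but this need not affect its predictions. If the unknown function has $n$ degrees of freedom, one might expect $n$ values per channel to be enough. One might also hope that learned features would do better than the choice $\phi(y)=(1,y)$.

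We settle both questions for band-limited stationary Gaussian processes with uniform inputs and Gaussian noise. Throughout, the encoder is locally Lipschitz, has polynomial growth, and is held fixed as $M\to\infty$. The answer depends on the additive structure of the spectrum $\Lambda$. Fluctuations of the input density multiply the unknown function, so every frequency in the sumset $\Lambda+\Lambda$ leaks into the band of interest. Storing all of these frequencies is known to suffice. We show that no choice of features avoids this cost. Our contributions are the following.

(i) For every embedding size, we determine the least relative excess error, up to a factor depending only on the signal-to-noise ratio $s$ (Theorem 1). The features $(1,y)$ are optimal within this factor.

(ii) We show that the loss can be large. When sums of frequencies are sufficiently spread out relative to the embedding size, the best error is asymptotically $1+s$ times the Bayes error (Theorem 2). For a cubic spectrum, a fixed smooth encoder that is one number short loses a factor of order $s$ or more as $s\to\infty$ (Theorem 3).

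(iii) We deduce a sharp embedding rate per unit volume. We also show that a second pooling step can save a factor exponential in the input dimension, or reduce the size from order $n^2$ to order $n$ (Sections 4 and 5).

## 2 Background and Formal Problem Statement

**Notation.** The input space is the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, and $\|\cdot\|$ is the norm of $L^2(\mathcal X)$. For a finite set $A=-A\subset\mathbb Z^d$, let $V_A$ be the $|A|$-dimensional space of real trigonometric polynomials with frequencies in $A$. Convolution with $\psi_A(x)=\sum_{\xi\in A}e^{2\pi i\xi\cdot x}$ is the orthogonal projection onto $V_A$. For a region $\Omega\subset\mathbb R^d$, we write $|\Omega|$ for its volume.

**The regression task.** Let $S$ be a symmetric probability mass function on $\mathbb Z^d$ with support $\Lambda$, and put $n=|\Lambda|$. Except in Proposition 1, $n$ is finite. The unknown function $f$ is a centred stationary Gaussian process with covariance $k(x)=\sum_\xi S(\xi)e^{2\pi i\xi\cdot x}$. The context set consists of
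$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad x_i\sim\operatorname{Unif}(\mathcal X),\qquad \varepsilon_i\sim\mathcal N(0,1),$$
with $f$ and all $x_i,\varepsilon_i$ independent. Since $f$ has unit variance, the signal-to-noise ratio is $s=\sigma^{-2}$.

**Definition 1 (Sum encoders).** A *sum encoder* is a map
$$E(Z)=\sum_{i=1}^M\varphi(x_i,y_i),$$
where $\varphi\colon\mathcal X\times\mathbb R\to\mathbb R^{e}$ is locally Lipschitz and grows at most polynomially in $y$. Its *feature space* $\mathcal F$ is the span of the coordinates of $\varphi$ and the constant function. Its *size* is $\dim\mathcal F$.

The decoder always knows $M$, and the constant function counts this as one stored number. A CNP with a ReLU encoder and $e$ outputs has size at most $e+1$. A ConvCNP with $C$ channels on $G$ grid points has size at most $CG+1$. Division by the density channel is part of the decoder.

**Definition 2 (Inefficiency).** Let $\operatorname{mse}_M(E)=\inf_\rho\mathbb E\|\rho(E(Z))-f\|^2$, where $\rho$ ranges over all measurable decoders and may depend on $M$, $S$ and $\sigma$. The *inefficiency* of $E$ is
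$$\mathcal I(E)=\liminf_{M\to\infty}\frac{\operatorname{mse}_M(E)}{\sigma^2n/M}.$$
We write $\mathcal I_m$ for its infimum over sum encoders of size at most $m$.

The Bayes error given all of $Z$ is asymptotic to $\sigma^2n/M$ (Appendix A.3). Thus $\mathcal I(E)=2$ means that the encoder wastes half of the observations. If the predictive variance is set to $\sigma^2$, the expected negative log-likelihood of a target is a constant plus the mean squared error divided by $2\sigma^2$.

**Why the prior is band-limited.** Without this assumption, no fixed sum encoder is even consistent.

**Proposition 1.** *Suppose that $f$ has continuous sample paths and $m\le n\le\infty$. Then every sum encoder of size $m$ satisfies $\liminf_M\operatorname{mse}_M(E)>0$.*

From now on, $n<m<\infty$. All proofs are in Appendix A.

## 3 Lower Bounds for Deep Sets

The data channel sees the product of $f$ with the empirical distribution of the inputs. A fluctuation of that distribution at frequency $\omega$ does harm in proportion to the spectral mass that it shifts into $\Lambda$. The following definition records this weight.

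**Definition 3 (Sum profile).** Let $p$ be the law of $\xi+\xi'$, where $\xi\sim S$ and $\xi'\sim\operatorname{Unif}(\Lambda)$ are independent. Set
$$\theta(j)=\max_{|A|\le j}p(A),\qquad \tau(j)=1-\theta(j).$$

So $\tau(j)$ is the mass outside the $j$ most likely sums. It vanishes exactly when $j\ge|\Lambda+\Lambda|$.

### 3.1 The Trade-off between Size and Accuracy

**Theorem 1.** *Let $a=\min(s,1/4)$ and $c_s=a(1-\sqrt a)^2$. For every dimension $d$, every finitely supported $S$ and every $m>n$,*
$$1+c_s\,\tau(m-n)\;\le\;\mathcal I_m\;\le\;1+s\,\tau(m-n).\tag{1}$$
*In particular, $\mathcal I_m=1$ if and only if $m\ge|\Lambda|+|\Lambda+\Lambda|$.*

We have $c_s=1/16$ for $s\ge1/4$, and $c_s/s\to1$ as $s\to0$. The constants do not depend on $d$, $S$ or $m$, so the bounds remain informative on large domains.

The lower bound has three steps. (i) A sum retains only the projection of the score onto $\mathcal F$. (ii) This projection is taken in a norm that depends on $f$, and the norms for different $f$ are not uniformly equivalent. Counting dimensions therefore gives no uniform bound. (iii) We construct test functions that annihilate $\mathcal F$ and are affine in $f$. Their values are Gaussian, which limits the cost of changing the norm to a constant.

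### 3.2 Large Losses at Low Noise

The lower bound in (1) stops growing at $s=1/4$. The next two results give settings in which the loss is proportional to $s$.

**Theorem 2.** *For every $d$, every finitely supported $S$ and every $m>n$,*
$$\frac1{\mathcal I_m}\le\frac1{1+s}+(7+2s)\,\frac mn\,\theta(m)^{1/(16+16s)}.$$

The data channel alone achieves $\mathcal I_{n+1}\le1+s$. Whenever the last term tends to zero, the additional $m-n-1$ features are therefore asymptotically useless, however they are chosen. Section 5 gives examples in which $m/n\to\infty$.

**Theorem 3.** *Let $S$ have support $\Lambda=\{-B,\dots,B\}^d$. Let $E$ be a sum encoder with $C^\infty$ features and size*
$$m<(2B+1)^d+(4B+1)^d=|\Lambda|+|\Lambda+\Lambda|.$$
*Then there is $c>0$, depending on $E$ and $S$, such that $\mathcal I(E)\ge cs$ for all sufficiently large $s$.*

Such an encoder behaves as if the observations carried a fixed amount of noise, however clean they are.

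## 4 Convolutional Encoders that Attain the Upper Bound

**Form of $\phi$ and $\psi$.** We keep $\phi(y)=(1,y)$ and give each channel its own kernel. Suppose that $j=m-n\le|\Lambda+\Lambda|$ is odd. Let $A\ni0$ be a symmetric set of $j$ most likely sums, and put
$$h^{(0)}=\frac1M\sum_i\psi_A(\cdot-x_i),\qquad h^{(1)}=\frac1M\sum_iy_i\,\psi_\Lambda(\cdot-x_i).\tag{2}$$
For even $j$, we use the construction for $j-1$ and append one cosine feature.

**Discretization.** The channels lie in $V_A$ and $V_\Lambda$, so they are determined by their values at $j$ and $n$ suitable points. For $\Lambda=\{-B,\dots,B\}^d$ and $A=\Lambda+\Lambda$, uniform grids suffice. The data channel uses $2B+1$ points per axis, and the density channel uses $4B+1$.

**Form of $\rho$.** The decoder is
$$\hat f=2h^{(1)}-\psi_\Lambda*\big(h^{(0)}h^{(1)}\big).\tag{3}$$
It is translation equivariant. It arises from the normalized convolution $h^{(1)}/h^{(0)}$ of the ConvCNP by replacing $1/h^{(0)}$ with $2-h^{(0)}$ and projecting onto the band.

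**Pooling twice.** The sumset is needed because the features are chosen before anything is known about $f$. If the model may revisit the observations, the classical one-step correction (van der Vaart, 1998, Section 5.7) removes this cost.

**Proposition 2.** *Compute $h^{(1)}$, and then pool its residuals:*
$$\hat f=h^{(1)}+\frac1M\sum_i\big(y_i-h^{(1)}(x_i)\big)\psi_\Lambda(\cdot-x_i).$$
*This uses $2n+1$ pooled numbers, including $M$, and satisfies $\mathbb E\|\hat f-f\|^2\sim\sigma^2n/M$.*

## 5 Examples and Consequences

### 5.1 The Rate per Unit Volume

Let the band $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and symmetric, with boundary of measure zero. Let $w$ be even, continuous and positive on $\overline\Omega$. A periodic domain of side $L$, rescaled to $\mathcal X$, gives $\Lambda=L\Omega\cap\mathbb Z^d$ and $S(\xi)\propto w(\xi/L)$.

**Corollary 1.** *Let $m=\lfloor\gamma L^d\rfloor$ with $\gamma>|\Omega|$, and let $L\to\infty$. If $\gamma\ge|\Omega|+|\Omega+\Omega|$, then $\mathcal I_m\to1$. Otherwise, $\liminf\mathcal I_m>1$.*

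By the Brunn–Minkowski inequality, the critical rate is at least $(1+2^d)|\Omega|$, with equality for convex $\Omega$. On a grid of Nyquist density $|\Omega|$, an efficient ConvCNP thus needs at least $1+2^d$ channels: three for time series and five for planar data. In the continuum, two channels suffice.

### 5.2 High-Dimensional Inputs

If a fixed excess error is tolerated, rare sums can be discarded. The base of the exponential then falls from $2$ to $\sqrt2$, and no further.

**Corollary 2.** *Take $w=1$, fix $s$ and $r>1$, and let $m=\lfloor r^dn\rfloor$. Let $L\to\infty$ and then $d\to\infty$, along any sequence of bands $\Omega$.*

*(i) If $r<\sqrt2$, then $\mathcal I_m\ge1+c_s-o(1)$.*

*(ii) There is $r_s>1$, depending only on $s$, such that $\mathcal I_m=1+s-o(1)$ if $r<r_s$.*

*(iii) If $r>\sqrt2$ and the bands are balls, then $\mathcal I_m=1+o(1)$.*

### 5.3 Time Series with Many Periods

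**Corollary 3.** *Let $d=1$, and let $S$ be uniform on $\{\pm5^i:1\le i\le n/2\}$, with $n$ even. Then $\mathcal I_m\ge1+c_s(1-2m/n^2)$ for all $m>n$. For fixed $s$ and fixed $\delta<1/(17+16s)$, we have $\mathcal I_m\to1+s$ as $n\to\infty$ with $n<m\le n^{1+\delta}$.*

Even at a small fixed tolerance, one pooling needs order $n^2$ numbers here, while two need $2n+1$. No spectrum requires a larger order, since $|\Lambda+\Lambda|\le n^2$.

## 6 Related Work and Discussion

**Deep sets and neural processes.** Wagstaff et al. (2019, 2022) bound the embedding dimension for worst-case set functions. Zweig and Bruna (2022) separate DeepSets from pairwise architectures, using a constructed target and analytic activations. The closest work on neural processes is by Young (2026a). It shows that a fixed-dimensional CNP cannot represent generic Gaussian process posteriors, and gives an approximation bound at fixed inputs. It also observes that *exact* least squares with $n$ features needs order $n^2$ pooled statistics. Young (2026b) proves upper bounds for amortized Gaussian process inference, and lists lower bounds and the convolutional case as open directions. Our lower bounds allow a constant relative error, hold on data drawn from the model, and cover arbitrary Lipschitz features of inputs and outputs jointly.

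**Sufficient statistics.** The normal equations of trigonometric regression depend on the inputs only through frequencies in $\Lambda+\Lambda$. This underlies fast Toeplitz solvers (Feichtinger et al., 1995; Greengard et al., 2022), so the sufficiency of $|\Lambda|+|\Lambda+\Lambda|$ numbers is not new. The benefit of dividing by an estimated input density is also classical (Jones et al., 1994). Our contribution is the converse and its dependence on $m$.

**Proof techniques.** The projection formula in Lemma 1 is familiar from moment estimation and inference from summary statistics (Hansen, 1982; Clarke and Ghosh, 1995; Li and Fearnhead, 2018). Lemma 2 is a van Trees inequality (Gill and Levit, 1995). Malykhin (2024) combines duality with moment comparison to bound Kolmogorov widths, and our proof of Theorem 1 adapts this idea to a random norm. Lemma 3 uses leading monomials as in Kaveh and Khovanskii (2012). The use of rearrangement for typical sums follows Szarek and Voiculescu (1996).

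**Limitations.** Our bounds concern one encoder that serves arbitrarily large context sets. They do not say how large $M$ must be before the limit is reached. Some regularity of the features is necessary: a step function with rationally independent values stores a whole histogram in one real number. Finally, the two sides of (1) differ by a factor $16s$ in excess error when $s\ge1/4$. Theorems 2 and 3 address this gap in specific settings, and the dependence on $s$ for general spectra remains open.

## Appendix A: Theoretical Results and Proofs

We first reduce the error of an arbitrary decoder to a projection onto the feature space (A.1). The same limit theorem gives Proposition 1 (A.2). We then bound the projection in three ways, one for each theorem (A.3–A.5). The corollaries follow by computing sum profiles (A.6).

Write $V=V_\Lambda$, and let $e_1,\dots,e_n$ be an orthonormal basis of $V$. Then $\sum_le_l(x)e_l(x')=\psi_\Lambda(x-x')$. Let $P_f$ be the law of one observation $z=(x,y)$ given $f$. Denote the norm of $L^2(P_f)$ by $\|\cdot\|_f$, and the orthogonal projection onto $\mathcal F$ in this space by $\Pi_f$. With $\varepsilon=(y-f(x))/\sigma$, the functions $\varepsilon e_1,\dots,\varepsilon e_n$ are orthonormal in $L^2(P_f)$.

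On $L^2(\mathcal X)$, the operator
$$\frac1n\sum_l\mathbb E\big[(fe_l)\otimes(fe_l)\big]\tag{4}$$
is convolution with $k\psi_\Lambda/n$. Its eigenvalues are the numbers $p(\omega)$, and $p(\omega)\le p(0)=1/n$.

We use Ky Fan's principle: if $C$ is a positive trace-class operator and $\Pi$ is an orthogonal projection of rank at most $m$, then $\operatorname{tr}(\Pi C)$ is at most the sum of the $m$ largest eigenvalues of $C$.

### A.1 The Information Retained by a Sum

We need Prokhorov's theorem (see Bally and Caramellino, 2016). Consider i.i.d. centred random vectors with identity covariance. If the law of some partial sum has a nonzero absolutely continuous part, then the normalized sums converge to the standard Gaussian in total variation.

For a function $g$ of one observation, write $T_Mg=M^{-1/2}\sum_{i\le M}g(z_i)$.

**Lemma 1.** *Fix a continuous $f$, and let the $z_i$ be i.i.d. with law $P_f$.*

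*(a) If $g_1,\dots,g_q\in L^2(P_f)$ are locally Lipschitz, centred and linearly independent, then $(T_Mg_1,\dots,T_Mg_q)$ converges in total variation to a nondegenerate centred Gaussian.*

*(b) If $g\in L^2(P_f)$ is locally Lipschitz and centred, then $\mathbb E\big[\mathbb E[T_Mg\mid E(Z)]^2\big]\to\|\Pi_fg\|_f^2$.*

*Proof.* (a) Let $G=(g_1,\dots,g_q)$. A nonzero linear combination of the $g_i$ is nonconstant. Since $\mathcal X\times\mathbb R$ is connected, its gradient is nonzero on a set of positive measure. Hence, for every proper subspace $H\subset\mathbb R^q$, the range of $DG(z)$ is not contained in $H$ with positive probability. By induction, the ranges of $DG(z_1),\dots,DG(z_q)$ span $\mathbb R^q$ with positive probability. By the coarea formula, the law of $\sum_{i\le q}G(z_i)$ restricted to this event is absolutely continuous. Prokhorov's theorem applies after a linear change of coordinates.

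(b) Put $g^\perp=g-\Pi_fg$. The variable $T_M\Pi_fg$ is a function of $E(Z)$ and has second moment $\|\Pi_fg\|_f^2$. It suffices to show that $\mathbb E[T_Mg^\perp\mid E(Z)]\to0$ in $L^2$, and we may assume $g^\perp\ne0$.

Apply (a) to $g^\perp$ together with a basis of the centred functions in $\mathcal F$. In the Gaussian limit, the first coordinate is independent of the others. The variables $(T_Mg^\perp)^2$ are uniformly integrable, since they converge in law and their means equal that of the limit. Truncating $T_Mg^\perp$ therefore gives
$$\sup_{|u|\le1}\mathbb E\big[u(E(Z))\,T_Mg^\perp\big]\to0.$$
So the conditional expectations tend to zero in $L^1$. Their squares are uniformly integrable by Jensen's inequality, which gives convergence in $L^2$. ∎

**Lemma 2.** *Let $q\le n$, and let $v_1,\dots,v_q\colon V\to V$ be smooth maps, each constant or compactly supported. Suppose that $\sum_l\mathbb E\langle e_l,v_l(f)\rangle>0$. Then*
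$$\liminf_{M\to\infty}M\operatorname{mse}_M(E)\ge\sigma^2\,\frac{\big(\sum_l\mathbb E\langle e_l,v_l(f)\rangle\big)^2}{\sum_l\mathbb E\|\Pi_f(\varepsilon v_l(f))\|_f^2}.$$

*Proof.* The optimal decoder is $\hat f=\mathbb E[f\mid E(Z)]$. Let $\pi$ and $\pi_Z$ be the prior and posterior densities on $V$, both of which are Gaussian. Put
$$D_l=\frac{\operatorname{div}(\pi_Zv_l)}{\pi_Z}=\frac{\sqrt M}{\sigma}\,T_M(\varepsilon v_l(f))+\frac{\operatorname{div}(\pi v_l)}{\pi}.$$
The last term is square integrable and does not depend on $M$. Integration by parts in $f$, with $Z$ fixed, gives
$$\mathbb E\big[\langle\hat f-f,e_l\rangle D_l\big]=\mathbb E\langle e_l,v_l(f)\rangle.$$
Since $\hat f-f$ is a function of $(f,E(Z))$, the Cauchy–Schwarz inequality yields
$$\Big(\sum_l\mathbb E\langle e_l,v_l(f)\rangle\Big)^2\le\operatorname{mse}_M(E)\sum_l\mathbb E\big[\mathbb E[D_l\mid f,E(Z)]^2\big].$$
Divide the last sum by $M$ and apply Lemma 1(b) for each $f$. Dominated convergence applies because $\mathbb E[(T_M(\varepsilon v_l(f)))^2\mid f]=\|v_l(f)\|^2$ is bounded. ∎

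Taking $q=n$ and $v_l=e_l$ gives
$$\mathcal I(E)\ge\frac1\beta,\qquad\text{where}\quad\beta=\frac1n\sum_l\mathbb E\|\Pi_f(\varepsilon e_l)\|_f^2\le1.\tag{5}$$

### A.2 Proof of Proposition 1

The real Fourier coefficients of $f$ are independent Gaussians. Reveal all but $m$ of them to the decoder, and condition on the revealed values. We may assume that $\varphi$ has $m-1$ coordinates, linearly independent modulo constants.

The mean $\mu(f)=\int\varphi\,dP_f$ is a smooth map $\mathbb R^m\to\mathbb R^{m-1}$ of the hidden coefficients. Near a point of maximal rank, it is a coordinate projection in suitable charts. By Fubini's theorem, it is not injective on any set of full measure. Thus $f$ is not almost surely a function of $\mu(f)$. If $f'$ is a conditionally independent copy of $f$ given $\mu(f)$, then $\Pr(f\ne f')>0$.

Let $o_M(f,f')$ be one minus the total variation distance between the laws of $E(Z)$ given $f$ and given $f'$. Since $\mu(f)=\mu(f')$, Lemma 1(a) shows that $o_M(f,f')$ has a positive limit. Every estimate satisfies $\|\hat f-f\|^2+\|\hat f-f'\|^2\ge\frac12\|f-f'\|^2$. Consequently,
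$$\operatorname{mse}_M(E)\ge\tfrac14\,\mathbb E\big[\|f-f'\|^2\,o_M(f,f')\big],$$
where the expectation also averages over the revealed coefficients. Fatou's lemma completes the proof. ∎

### A.3 Proofs of Theorem 1 and Proposition 2

*Proof of the lower bound.* Since $a\sigma^2\le1$, we can write $f=f_0+\sigma\sqrt a\,f_1$, where $f_1$ is a copy of $f$ and $f_0$ is an independent copy scaled by $\sqrt{1-a\sigma^2}$. Condition on $f_0$ throughout. Put $t=(y-f_0(x))/\sigma$, so that $\varepsilon=t-\sqrt a\,f_1(x)$.

Let $b=1-\sqrt a$. Let $Q$ be the law under which $x$ is uniform and $t\sim\mathcal N(0,b)$ is independent of $x$. Maximizing the exponent over $t$ gives
$$\frac{dQ}{dP_f}=b^{-1/2}\exp\Big(\frac{(t-\sqrt a f_1(x))^2}{2}-\frac{t^2}{2b}\Big)\le b^{-1/2}\exp\Big(\frac{\sqrt a}{2}f_1(x)^2\Big).\tag{6}$$
Let $\Pi$ be the projection onto $\mathcal F$ in $L^2(Q)$, which does not depend on $f_1$. Define
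$$u_l=(I-\Pi)(\varepsilon e_l),\qquad\Delta=\sum_l\mathbb E\|u_l\|_Q^2.$$

*Step 1: the residual in the fixed norm.* On $L^2(Q)$,
$$\sum_l\mathbb E\big[(\varepsilon e_l)\otimes(\varepsilon e_l)\big]=\sum_l(te_l)\otimes(te_l)+a\sum_l\mathbb E\big[(f_1e_l)\otimes(f_1e_l)\big].$$
The two terms have orthogonal ranges. The first has the eigenvalue $b$ with multiplicity $n$. By (4), the second has eigenvalues $an\,p(\omega)\le a\le b$. Ky Fan's principle gives
$$\Delta\ge an\,\tau(m-n).\tag{7}$$

*Step 2: changing the norm.* Fix $(x,y)$ and put $N=f_1(x)\sim\mathcal N(0,1)$. The value $u_l(x,y)$ is affine in $f_1$. It therefore equals $\alpha_0+\alpha_1N+N'$, where $N'$ is centred Gaussian and independent of $N$. Hence
$$\mathbb E\big[u_l(x,y)^2e^{\sqrt aN^2/2}\big]=(\alpha_0^2+\mathbb EN'^2)\,b^{-1/2}+\alpha_1^2\,b^{-3/2}\le b^{-3/2}\,\mathbb E\,u_l(x,y)^2.$$
Together with (6), this gives
$$\sum_l\mathbb E\int u_l^2\,\frac{dQ}{dP_f}\,dQ\le b^{-2}\Delta.\tag{8}$$

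*Step 3: duality.* Since $u_l$ is orthogonal to $\mathcal F$ in $L^2(Q)$,
$$\|u_l\|_Q^2=\int u_l\,(I-\Pi_f)(\varepsilon e_l)\,dQ\le\|(I-\Pi_f)(\varepsilon e_l)\|_f\,\Big(\int u_l^2\,\frac{dQ}{dP_f}\,dQ\Big)^{1/2}.$$
Sum over $l$, take expectations, and apply Cauchy–Schwarz, (8) and (7). This yields
$$\sum_l\mathbb E\|(I-\Pi_f)(\varepsilon e_l)\|_f^2\ge b^2\Delta\ge c_sn\,\tau(m-n).$$
Averaged over $f_0$, the left side equals $n(1-\beta)$. By (5), $\mathcal I(E)\ge1+(1-\beta)\ge1+c_s\tau(m-n)$. ∎

*Proof of the upper bound.* Let $j=\min(m-n,|\Lambda+\Lambda|)$. Let $U$ be spanned by $j$ leading real trigonometric eigenfunctions of (4), including the constant. Write $P_U$ for the orthogonal projection onto $U$. The features are $ye_1(x),\dots,ye_n(x)$ and a basis of $U$, so the size is $n+j$.

Write $\mathbb P_M$ for the average over the context set. Define $h^{(1)}=\sum_l\mathbb P_M[ye_l]\,e_l$, and define $h^{(0)}\in U$ by $\langle h^{(0)},g\rangle=\mathbb P_M[P_Ug]$ for all $g$. For $U=V_A$, these are the channels in (2). The decoder (3) satisfies
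$$\langle\hat f-f,e_l\rangle=\mathbb P_M\big[\sigma\varepsilon e_l+(I-P_U)(fe_l)\big]-\big\langle(h^{(1)}-f)(h^{(0)}-1),e_l\big\rangle.$$

Given $f$, the first term is centred because $1\in U$. Its variance is $\big(\sigma^2+\|(I-P_U)(fe_l)\|^2\big)/M$. The second term is a finite sum of products of two centred empirical means. Each of these means has fourth moment $O(M^{-2})$ after averaging over $f$, so the second term has second moment $O(M^{-2})$. Summing over $l$ and using (4),
$$M\,\mathbb E\|\hat f-f\|^2\to n\sigma^2+n\,\tau(j).$$
Since $\tau(j)=\tau(m-n)$, this proves the upper bound. ∎

Now take $U=V_{\Lambda+\Lambda}$. The embedding determines $\sum_iy_ig(x_i)$ and $\sum_ig(x_i)^2$ for every $g\in V$, so it determines the posterior. By (5) and the upper bound, the Bayes error is asymptotic to $\sigma^2n/M$.

*Proof of Proposition 2.* For this $U$, we have $h^{(1)}e_l\in U$, so $\langle h^{(0)}h^{(1)},e_l\rangle=\mathbb P_M[h^{(1)}e_l]$. The estimator of Proposition 2 therefore equals (3), and $\tau(j)=0$. ∎

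### A.4 Proof of Theorem 2

Write $\theta=\theta(m)$ and $\nu=1+\sigma^2$. We may assume $\theta<1$. In this section, $Q$ is the marginal law of an observation: $x$ is uniform, and $y\sim\mathcal N(0,\nu)$ is independent of $x$. The likelihood ratio is
$$\ell=\frac{dP_f}{dQ}=\frac{\sqrt\nu}{\sigma}\exp\Big(\frac{y^2}{2\nu}-\frac{(y-f(x))^2}{2\sigma^2}\Big).$$
Fix $K>0$ and put $\lambda=\frac12e^{-2sK^2}$. Then $\ell\ge2\lambda$ wherever $|y|\le K$ and $|f(x)|\le K$.

Let $\chi=\mathbf 1\{|y|\le K\}$. Choose a basis $(g_i)$ of $\chi\mathcal F$ that is orthonormal for $Q$ and orthogonal for $P_f$. Call $g_i$ *thin* if $\|g_i\|_f^2<\lambda$. In $L^2(P_f)$, the space $\mathcal F$ lies in the orthogonal sum of three spaces: the functions supported on $\{|y|>K\}$, the span of the thin $g_i$, and the span $\mathcal G$ of the other $g_i$. We bound the contribution of each to $\beta$.

*Step 1: large outputs.* Since $\sum_le_l^2=n$, the first space contributes
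$$\mathbb E\big[\varepsilon^2\,\mathbf 1\{|y|>K\}\big]\le\sqrt3\,e^{-K^2/(4\nu)}.$$

*Step 2: thin directions.* A thin $g_i$ satisfies $\int g_i^2\,\mathbf 1\{|f(x)|>K\}\,dQ\ge\frac12$. The function $\sum_ig_i^2$ is the same for every $Q$-orthonormal basis, so it does not depend on $f$. Its integral is at most $m$. The expected number of thin directions is therefore at most $2me^{-K^2/2}$. By Bessel's inequality, each contributes at most $1/n$ to $\beta$.

*Step 3: the other directions.* Write $\varepsilon=\sigma y/\nu+u$, and note that $\ell u=-\sigma\,\partial_y\ell$. Let $\Pi$ be the projection onto $\chi\mathcal F$ in $L^2(Q)$. Since $\langle g_i,ue_l\rangle_f=\langle g_i,\ell ue_l\rangle_Q$, the projection of $\varepsilon e_l$ onto $\mathcal G$ has norm at most
$$\|\sigma ye_l/\nu\|_f+\lambda^{-1/2}\|\Pi(\ell ue_l)\|_Q.$$
Averaged over $l$ and $f$, the square of the first term equals $\sigma^2/\nu=1/(1+s)$.

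For the second term, let $H_j$ be the orthonormal Hermite polynomials. Mehler's formula reads $\ell=\sum_{j\ge0}\nu^{-j/2}H_j(f(x))H_j(y/\sqrt\nu)$. Hence
$$\ell u=-\sum_{j\ge1}\alpha_jH_j(f(x))H_{j-1}(y/\sqrt\nu),\qquad\alpha_j^2=\sigma^2j\,\nu^{-j-1},\qquad\sum_j\alpha_j^2=s.$$
We have $\mathbb E[H_i(f(x))H_j(f(x'))]=\delta_{ij}\,k(x-x')^j$. It follows that
$$\frac1n\sum_l\mathbb E\big[(\ell ue_l)\otimes(\ell ue_l)\big]=\sum_{j\ge1}\alpha_j^2\,C_j,$$
where $C_j$ is a positive operator whose nonzero eigenvalues are the masses of $p*S^{*(j-1)}$. This distribution is a mixture of translates of $p$, so any $m$ of its masses sum to at most $\theta$. Ky Fan's principle, applied to each $C_j$, gives
$$\frac1n\sum_l\mathbb E\|\Pi(\ell ue_l)\|_Q^2\le s\theta.$$

*Step 4: conclusion.* By Minkowski's inequality and the three steps above,
$$\beta\le\Big(\frac1{\sqrt{1+s}}+\sqrt{2s\theta}\,e^{sK^2}\Big)^2+\frac{2m}{n}e^{-K^2/2}+\sqrt3\,e^{-K^2/(4\nu)}.$$
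Choose $K^2=\log(1/\theta)/(4s)$ and use $s\nu=1+s$. Then
$$\beta\le\frac1{1+s}+2\sqrt2\,\theta^{1/4}+2s\,\theta^{1/2}+\frac{2m}{n}\theta^{1/(8s)}+\sqrt3\,\theta^{1/(16+16s)}.$$
The last exponent is the smallest, and $2\sqrt2+2+\sqrt3<7$. The theorem follows from (5). ∎

### A.5 Proof of Theorem 3

For a space $W$ of functions on $\mathcal X$, let $VW$ be the span of the products $vw$ with $v\in V$ and $w\in W$.

**Lemma 3.** *Let $\Lambda=\{-B,\dots,B\}^d$. If $W$ is a finite-dimensional space of continuous functions with $\dim W\ge n$, then $\dim VW\ge(4B+1)^d$.*

*Proof.* Complexify both spaces. A nonzero trigonometric polynomial vanishes only on a null set. Measurable functions modulo null sets thus form a vector space over the field of rational functions in $\zeta_j=e^{2\pi ix_j}$. Choose a basis of the span of $W$ over this field, and clear denominators. This embeds $W$ and $VW$ in $\mathbb C[\zeta_1^{\pm1},\dots,\zeta_d^{\pm1}]^q$ for some $q$, compatibly with multiplication by $V$.

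Order the monomials, indexed by $\{1,\dots,q\}\times\mathbb Z^d$, lexicographically. The dimension of a finite-dimensional subspace equals the number of leading monomials of its nonzero elements. Let $A_i\subset\mathbb Z^d$ be the leading exponents of $W$ in coordinate $i$. Those of $VW$ include $A_i+\Lambda$. Translate the sets $A_i$ far apart and let $A$ be their union. Then $|A|=\dim W$ and $\dim VW\ge|A+\Lambda|$. The Brunn–Minkowski inequality gives
$$|A+\Lambda|=\operatorname{vol}\big(A+[0,1]^d+[-B,B]^d\big)\ge\big(|A|^{1/d}+2B\big)^d\ge(4B+1)^d.\qquad∎$$

*Proof of Theorem 3.* For $f\in V$ and $g\in\mathcal F$, let $R_fg$, $R'_fg$ and $R''_fg$ be the functions on $\mathcal X$ obtained by evaluating $g$, $\partial_yg$ and $\partial_y^2g$ at $(x,f(x))$. Define
$$N_f=\ker R_f,\qquad N'_f=N_f\cap\ker R'_f,\qquad W_f=R'_fN_f.$$
Ranks are lower semicontinuous and bounded. So there is an open ball in $V$, with centre $f_*$, on which $N_f$, $N'_f$ and $V\cap W_f^\perp$ have constant dimensions and depend smoothly on $f$.

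*Step 1: $W_f$ is small.* Let $g_f\in N_f$ depend smoothly on $f$. Differentiating $R_fg_f=0$ in a direction $h\in V$ gives
$$R_f\dot g+h\,R'_fg_f=0.\tag{9}$$
Thus $VW_f\subset R_f\mathcal F$, and
$$m=\dim N_f+\dim R_f\mathcal F\ge\dim W_f+\dim VW_f.$$
By Lemma 3 and the assumption on $m$, we have $\dim W_f<n$.

*Step 2: features that vanish twice on the graph vanish near it.* Let $g_f\in N'_f$ depend smoothly on $f$. By (9), $\dot g\in N_f$. Differentiating $R'_fg_f=0$ gives $R'_f\dot g=-h\,R''_fg_f$. Hence $W_f$ contains $V\cdot R''_fg_f$. This space has dimension $n$ unless $R''_fg_f=0$, so Step 1 forces $R''_fg_f=0$ and $\dot g\in N'_f$.

A smooth family of subspaces that contains the derivatives of all its sections is constant on a ball. So $N'_f$ equals a fixed space $N'$. Since $V$ contains the constants, every element of $N'$ vanishes on a tube $\{|y-f_*(x)|\le2\eta\}$, for some $\eta>0$.

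*Step 3: a poorly observed direction.* Take a smaller closed ball $\mathcal B$ around $f_*$ on which $\|f-f_*\|_\infty\le\eta$. By Step 1, we may choose the basis of $V$ so that $e_1\perp W_{f_*}$. Let $v(f)$ be the projection of $e_1$ onto $V\cap W_f^\perp$, multiplied by a smooth nonnegative bump that is supported in $\mathcal B$ and positive at $f_*$. Then $\mathbb E\langle e_1,v(f)\rangle$ is positive and does not depend on $\sigma$.

We claim that, for small $\sigma$,
$$|\langle g,\varepsilon v(f)\rangle_f|\le C\sigma\|g\|_f\qquad\text{for all }g\in\mathcal F,\ f\in\mathcal B.\tag{10}$$
Here and below, constants do not depend on $\sigma$, $f$ or $g$.

Fix a complement of $N'$ in $\mathcal F$, with a norm $|\cdot|$. Let $\bar g$ be the component of $g$ in this complement. By compactness, $\|R_f\bar g\|+\|R'_f\bar g\|\ge c|\bar g|$. On the event $\mathcal T=\{|\sigma\varepsilon|\le\eta\}$, Step 2 and Taylor's theorem give
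$$g=R_f\bar g+\sigma\varepsilon\,R'_f\bar g+O(\sigma^2\varepsilon^2|\bar g|).$$
The first two terms are orthogonal on $\mathcal T$, by symmetry in $\varepsilon$. Hence, for small $\sigma$,
$$\|g\|_f\ge c\big(\|R_f\bar g\|+\sigma\|R'_f\bar g\|\big)-C\sigma^2|\bar g|\ge c'\big(\|R_f\bar g\|+\sigma|\bar g|\big).$$
The same expansion gives
$$|\langle g\mathbf 1_{\mathcal T},\varepsilon v(f)\rangle_f|\le\sigma\,|\langle R'_f\bar g,v(f)\rangle|+C\sigma^2|\bar g|.$$
The functional $\langle R'_f\,\cdot\,,v(f)\rangle$ vanishes on $\ker R_f$, and $R_f$ has constant rank on $\mathcal B$. Therefore $|\langle R'_f\bar g,v(f)\rangle|\le C\|R_f\bar g\|$. So $\mathcal T$ contributes at most $C\sigma\|g\|_f$ to (10). Its complement contributes at most $C\|g\|_f\,\mathbb E[\varepsilon^2\mathbf 1_{\mathcal T^c}]^{1/2}\le C'\sigma\|g\|_f$. This proves (10).

By (10), $\|\Pi_f(\varepsilon v(f))\|_f\le C\sigma$. Lemma 2 with $q=1$ now bounds $\liminf_MM\operatorname{mse}_M(E)$ below by a positive constant that does not depend on $\sigma$. Dividing by $\sigma^2n$ proves the theorem. ∎

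### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Spread each mass $p(\omega)$ uniformly over the cube of side $1/L$ centred at $\omega/L$. The resulting densities are Riemann sums. Since $\partial\Omega$ is null, they converge pointwise to
$$p_\infty=\frac{(w\mathbf 1_\Omega)*\mathbf 1_\Omega}{|\Omega|\int_\Omega w}.$$
By Scheffé's lemma, they also converge in $L^1$. If $j/L^d\to t$, it follows that
$$\theta(j)\to\sup_{|A|\le t}\int_Ap_\infty.\tag{11}$$
Since $\Omega$ is open, $\{p_\infty>0\}=\Omega+\Omega$. So the limit in (11) equals one exactly when $t\ge|\Omega+\Omega|$. Apply Theorem 1, noting that $(m-n)/L^d\to\gamma-|\Omega|$. ∎

*Proof of Corollary 2.* The Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) states that $\int_A\mathbf 1_\Omega*\mathbf 1_\Omega$ does not decrease when $A$ and $\Omega$ are replaced by centred balls of the same volumes. Let $X,X'$ be independent and uniform in the unit ball. By (11),
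$$\lim_{L\to\infty}\theta(m)\le\Pr(|X+X'|\le r),$$
with equality when $\Omega$ is a ball.

Two unit balls whose centres are at distance $t\le2$ intersect inside a ball of radius $\sqrt{1-t^2/4}$. Hence $|X+X'|$ has density at most $d\,\kappa(t)^{d-1}$, where $\kappa(t)=t\sqrt{1-t^2/4}$. The function $\kappa$ increases strictly to $1$ on $[0,\sqrt2]$ and decreases strictly on $[\sqrt2,2]$.

For $r<\sqrt2$, we obtain $\lim_L\theta(m)\le2d\,\kappa(r)^{d-1}\to0$. Since $\tau(m-n)\ge1-\theta(m)$, Theorem 1 gives (i).

Since $\kappa(1)<1$, there is $r_s\in(1,\sqrt2)$ such that $r\,\kappa(r)^{1/(16+16s)}<1$ for $1<r<r_s$. The last term of Theorem 2 then tends to zero. Together with $\mathcal I_m\le1+s$, this gives (ii).

For (iii), fix $r'$ with $\sqrt2<r'<\min(r,2)$. For large $d$, we have $r^d-1\ge r'^{\,d}$. Hence $\lim_L\tau(m-n)\le\Pr(|X+X'|>r')\to0$, and the upper bound of Theorem 1 applies. ∎

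*Proof of Corollary 3.* Expansions in base five with digits in $\{-2,\dots,2\}$ are unique. Each nonzero sum therefore has at most two ordered representations, and $\theta(j)\le1/n+2j/n^2$. Thus $\tau(m-n)\ge1-2m/n^2$, and Theorem 1 gives the first claim.

If $n<m\le n^{1+\delta}$, then $\theta(m)\le3n^{\delta-1}$. The last term of Theorem 2 is $O\big(n^{\delta-(1-\delta)/(16+16s)}\big)$, which tends to zero for $\delta<1/(17+16s)$. Together with $\mathcal I_m\le1+s$, this gives the second claim. ∎
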